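# Sharp Rates for Bundle Progressive Hedging, Null Steps Included

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bundle Progressive Hedging algorithm of Atenas and Sagastizábal converges linearly along its serious steps when the dual problem satisfies an error bound. We estimate the error after $k$ iterations, serious or null, for convex multistage programs with compact scenario sets and a dual solution. The stepsizes are assumed bounded above and away from zero, with uniformly bounded cumulative growth in each run of null steps. For linear programs, the whole primal-dual sequence then converges linearly. For piecewise linear-quadratic programs it converges at the rate $e^{-c\sqrt k}$, if the number of stepsize changes per run is bounded. The dual gap is $O(1/k)$ under the error bound alone, and $O(k^{-1/3})$ without it. Two-scenario examples with constant stepsize show that the exponents $1/2$, $1$ and $1/3$ cannot be improved. With stepsizes that are merely bounded, the algorithm can stall on a linear program.

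*Keywords:* Progressive hedging, bundle methods, null steps, iteration complexity, error bounds.

*Mathematics Subject Classification:* 90C15, 90C25, 90C60, 65K05.

## 1. Introduction and motivation

Scenario decomposition replaces a large stochastic program by many small problems that can be solved in parallel. Given $S$ scenarios with probabilities $p_s>0$, convex costs $f_s:\mathbb R^n\to\mathbb R$ and nonempty convex compact sets $C_s$, the program is

$$\min\ \sum_{s=1}^S p_sf_s(x_s)\quad\text{s.t.}\quad x_s\in C_s\ \ (s=1,\dots,S),\quad x\in\mathcal N, \tag{1}$$

where $\mathcal N$ is the subspace of non-anticipative decisions. The standard method of this kind is the Progressive Hedging (PH) algorithm of Rockafellar and Wets [12], whose performance is sensitive to a fixed penalty parameter.

The Bundle Progressive Hedging (BPH) algorithm of Atenas and Sagastizábal [1] lets this parameter, the stepsize, vary. In exchange, a new multiplier is accepted (a *serious step*) only if it passes a descent test. Otherwise the multiplier is kept (a *null step*). The main result of [1], Theorem 3.2, which builds on [2] and is specialized to BPH in Theorem 5.2, states that under a dual error bound the serious multipliers converge at a locally linear rate. An infinite tail of null steps is treated in [1, Theorem 5.3], without a rate. In both cases primal convergence is subsequential.

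A null step costs as much as a serious one, so these results do not bound the work needed to reach a given accuracy. We obtain such bounds for the unmodified algorithm. Table 1.1 summarizes them. The upper bounds assume a dual solution and the stepsize conditions (T1)–(T2) of Section 2.

| Problem class | Upper bound after $k$ iterations | Lower bound, $t_k\equiv1$ |
|---|---|---|
| piecewise linear, or strongly convex with the error bound | $Ce^{-ck}$, primal and dual iterates | – |
| piecewise linear-quadratic, with (T3) | $Ce^{-c\sqrt k}$, primal and dual iterates | $ce^{-C\sqrt k}$ |
| dual error bound | $C/k$, dual gap | $ck^{-1-\eta}$, any $\eta>0$ |
| convex | $Ck^{-1/3}$, dual gap | $ck^{-1/3}$, instance depending on $k$ |

Table 1.1: Rates of BPH when null steps are counted.

Thus the linear rate of [1] extends to all iterations, and to the primal sequence, for linear programs. It does not extend to all convex quadratic programs, where the worst-case number of iterations for accuracy $\varepsilon$ has exact order $\log^2(1/\varepsilon)$.

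Several earlier works are close to ours. Up to the form of the predicted decrease, BPH is the alternating linearization method of Kiwiel, Rosa and Ruszczyński [8] applied to the dual problem. Convergence of the multipliers without an error bound is the counterpart of their result. The orders $\varepsilon^{-3}$ and $\varepsilon^{-1}$ are known upper bounds for the proximal bundle method, due to Kiwiel [7] and to Díaz and Grimmer [4]; see [9] for recent refinements. Du, Lin and Ruszczyński [5] obtained $O(\varepsilon^{-1}\log(1/\varepsilon))$ for selective linearization under a growth condition. Section 4.1 adapts arguments from this literature to BPH.

Lin and Zhang [10] proved a linear rate in all iterations for a bundle method on piecewise smooth functions with quadratic growth. Their method stores as many cuts as there are pieces, whereas BPH keeps a single linearization of the dual constraint. We borrow their way of balancing growth at serious steps against contraction at null steps, but apply it to a different merit function. Linear convergence results for BPH were also announced in the talk [11]. We do not have their precise statements, and claim no priority where they overlap with ours. Our examples show that, for the algorithm of [1], no linear rate in the total iteration count can follow from the dual error bound alone.

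The paper is organized as follows. Section 2 recalls the algorithm, and Section 3 states the results. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 gives final remarks, and two longer arguments are deferred to Appendix A.

## 2. The BPH algorithm

### 2.1. Notation and some definitions

The space $\mathbb R^{nS}$ carries the inner product $\langle x,y\rangle=\sum_sp_sx_s^\top y_s$ and its norm. The indicator function of a set $Z$ is $i_Z$. Put $X=\prod_sC_s$ and

$$F(y)=\sum_sp_sf_s(y_s)+i_X(y),\qquad h(w)=\max_y\{-F(y)-\langle w,y\rangle\}.$$

The dual of (1) is the minimization of $H=h+i_{\mathcal N^\perp}$. Its value is $h^*$ and its solution set is $W^*$. Weak duality reads $F\ge-h^*$ on $\mathcal N$.

The *error bound* assumed in [1] is the following condition.

**(EB)** For each $v\ge h^*$ there are $\epsilon,\ell>0$ such that $\operatorname{dist}(w,W^*)\le\ell\|\xi\|$ whenever $H(w)\le v$, $\xi\in\partial H(w)$ and $\|\xi\|<\epsilon$.

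Problem (1) is *piecewise linear-quadratic* (PLQ) if each $C_s$ is a finite union of polytopes, on each of which $f_s$ is a polynomial of degree at most two. It is *piecewise linear* if the degree is at most one. In the PLQ case $h$ and $H$ are PLQ functions [13, Theorem 11.14]. If (1) is also feasible, then $H$ is bounded below and $W^*\neq\emptyset$ [13, Corollary 11.16].

We use Hoffman's lemma [6] in this form: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation, and the constant does not depend on the right-hand side.

The letters $c,C$ denote positive constants, independent of $k$, that may change from line to line.

### 2.2. Statement of the algorithm

The following is Algorithm 3 of [1], with $y^k$ in place of $x^{k+1/2}$ and $u^k$ in place of $u^{k+1}$.

**Algorithm (BPH).** Choose $m\in(0,1)$, $(x^0,w^0)\in\mathcal N\times\mathcal N^\perp$ and $t_0>0$. For $k=0,1,\dots$:

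1. *Scenario subproblems:* $y^k=\arg\min_y\{F(y)+\langle w^k,y\rangle+\frac{t_k}2\|y-x^k\|^2\}$.
2. *Projections:* $x^{k+1}=P_{\mathcal N}y^k$, $\ g^k=y^k-x^{k+1}$, $\ u^k=w^k+t_kg^k$.
3. *Predicted decrease:* $\delta_k=h(w^k)+F(y^k)+\langle w^k,y^k\rangle+t_k\|y^k-x^k\|^2$.
4. *Descent test:* if $h(u^k)\le h(w^k)-m\delta_k$, the iteration is serious and $w^{k+1}=u^k$. Otherwise it is null and $w^{k+1}=w^k$. Choose $t_{k+1}>0$.

In [1] the algorithm stops when $\delta_k\le\mathtt{TOL}$. We let it run and estimate $\delta_k$.

A *run* is a set of consecutive null iterations. With $\rho_k=\max\{1,t_{k+1}/t_k\}$, we consider three conditions.

- **(T1)** $0<t_{\min}\le t_k\le t_{\max}$ for all $k$.
- **(T2)** There is $\Pi\ge1$ such that the product of the $\rho_k$ over any run is at most $\Pi$.
- **(T3)** There is $K$ such that $t_{k+1}\ne t_k$ for at most $K$ indices of any run.

At serious steps only (T1) restricts the stepsize. Condition (T2) holds for the classical rule that forbids increases at null steps, and it follows from (T1) and (T3). All three conditions hold in the setting of [1, Theorem 5.3], where the stepsizes are eventually constant.

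## 3. Rates over all iterations

Write

$$\gamma_k=h(w^k)-h^*,\qquad d_k=\operatorname{dist}(w^k,W^*),\qquad r_k=\gamma_k+\delta_k,$$

and let $D>0$ bound the diameter of $X\cup\{x^0\}$.

**Theorem 3.1.** (Global rates, null steps included) *Suppose that $W^*\ne\emptyset$ and that (T1)–(T2) hold. Then the following holds for all $k\ge1$.*

(i) *The sequence $\{w^k\}$ converges to some $w^*\in W^*$, $y^k-x^k\to0$, and every accumulation point of $\{x^k\}$ solves (1). Moreover,*
$$r_k\le Ck^{-1/3},\qquad \min_{i\le k}\delta_i\le Ck^{-2/3},$$
*where $C$ depends only on $m,t_{\min},t_{\max},\Pi$ and on upper bounds for $D,d_0,r_0$.*

(ii) *If (EB) holds, then $r_k\le C/k$.*

(iii) *If (1) is PLQ and (T3) holds, then there is a solution $x^*$ of (1) such that*
$$r_k+\|x^k-x^*\|+\|w^k-w^*\|\le Ce^{-c\sqrt k}.$$

(iv) *If (1) is piecewise linear, or if all $f_s$ are strongly convex and (EB) holds, then there is a solution $x^*$ of (1) such that*
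$$r_k+\|x^k-x^*\|+\|w^k-w^*\|\le Ce^{-ck}.$$

In (ii)–(iv) the constants also depend on the problem. No uniqueness or nondegeneracy of solutions is assumed.

**Theorem 3.2.** (Sharpness) *Fix $m\in(0,1)$. The following examples exist among two-stage programs with two scenarios and a unique dual solution. In (i)–(iii), $t_k\equiv1$.*

(i) *For each $k\ge1$, a linear program with $n=5$ and a starting point such that $D,d_0,r_0\le C$, while $\gamma_k\ge ck^{-1/3}$ and $\min_{i\le k}\delta_i\ge ck^{-2/3}$. Here $c,C$ depend only on $m$.*

(ii) *For each $\eta>0$, a program with $n=2$ satisfying (EB), and a starting point, such that $\gamma_k\ge ck^{-1-\eta}$ for all $k\ge1$.*

(iii) *A convex quadratic program with $n=3$ and a starting point such that $\gamma_k\ge ce^{-C\sqrt k}$ for all $k$.*

(iv) *A linear program with $n=2$, a starting point with $w^0\notin W^*$, and stepsizes $t_k\in\{1,12/m\}$ for which every iteration is null.*

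Item (iv) shows that (T2) cannot be omitted from Theorem 3.1.

## 4. Convergence analysis

Throughout this section $W^*\neq\emptyset$ and (T1) holds. Put $\tau=t_{\max}/t_{\min}$, $z^k=x^{k+1}-x^k$, and

$$E_k=h(w^k)+F(y^k)+\langle w^k,y^k\rangle\ge0,\qquad \Delta_k=E_k+\tfrac{t_k}2\|y^k-x^k\|^2 .$$

Then $\Delta_k\le\delta_k\le2\Delta_k$. Also $y^k-x^k=g^k+z^k$, with $g^k\in\mathcal N^\perp$ and $z^k\in\mathcal N$. The optimality condition in step 1 is

$$-(u^k+t_kz^k)\in\partial F(y^k). \tag{2}$$

**Lemma 4.1.** (One-step estimates)

(i) *At a null step, $\Delta_{k+1}\le E_k+\frac{t_{k+1}}2\|g^k\|^2\le\rho_k\big(\Delta_k-\frac{t_k}2\|z^k\|^2\big)$.*

(ii) *At a serious step, $\Delta_{k+1}\le E_k+\gamma_{k+1}-\gamma_k+\big(t_k+\frac{t_{k+1}}2\big)\|g^k\|^2\le(2+\tau)\Delta_k$.*

(iii) *At a null step, $(1-m)\delta_k\le2t_kD\|z^k\|$. If the $f_s$ are strongly convex with modulus $\sigma$, then also $(1-m)\delta_k\le t_k\big(1+\frac{t_k}{2\sigma}\big)\|z^k\|^2$.*

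(iv) *For all $k$ and all $w^*\in W^*$, $\ \gamma_k+\langle w^k-w^*,g^k\rangle\le E_k$.*

*Proof.* The number $\Delta_{k+1}-h(w^{k+1})$ is the optimal value in step 1 of iteration $k+1$. Evaluating that objective at $y^k$ gives

$$\Delta_{k+1}\le h(w^{k+1})+F(y^k)+\langle w^{k+1},y^k\rangle+\tfrac{t_{k+1}}2\|g^k\|^2 .$$

Items (i) and (ii) follow, since $\langle u^k-w^k,y^k\rangle=t_k\|g^k\|^2$ and $\gamma_{k+1}\le\gamma_k$.

For (iii), let $\hat y$ attain the maximum defining $h(u^k)$, and let $\sigma\ge0$ be a modulus of convexity of $F$. Failure of the test and (2) yield

$$\begin{aligned}(1-m)\delta_k&<h(u^k)-h(w^k)+\delta_k\\&=F(y^k)-F(\hat y)-\langle u^k,\hat y-y^k\rangle+t_k\|z^k\|^2\\&\le t_k\langle z^k,\hat y-y^k\rangle-\tfrac\sigma2\|\hat y-y^k\|^2+t_k\|z^k\|^2 .\end{aligned}$$

Now $z^0=P_{\mathcal N}(y^0-x^0)$ and $z^k=P_{\mathcal N}(y^k-y^{k-1})$ for $k\ge1$, so $\|z^k\|\le D$. This gives the first bound. Maximizing the last line over $\hat y$ gives the second.

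Item (iv) is a rearrangement of $h^*\ge-F(y^k)-\langle w^*,y^k\rangle$. □

### 4.1. The convex case and the error bound

By Lemma 4.1(iv), a serious step satisfies

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2+2t_k\Delta_k\le\|w^k-w^*\|^2+\tfrac{2t_{\max}}m(\gamma_k-\gamma_{k+1}).$$

Hence, for each $w^*\in W^*$,

$$\|w^k-w^*\|^2+2t_{\max}\gamma_k/m\quad\text{is nonincreasing in }k. \tag{3}$$

In particular $\{w^k\}$ is bounded, and $d_k\le R:=(d_0^2+2t_{\max}\gamma_0/m)^{1/2}$. The same item gives

$$\gamma_k\le\Delta_k+d_k\sqrt{2\Delta_k/t_{\min}}. \tag{4}$$

From now on assume (T2). Set $\pi_0=1$, and let $\pi_{k+1}=1$ after a serious step and $\pi_{k+1}=\rho_k\pi_k$ after a null step. Then $1\le\pi_k\le\Pi$. Define

$$V_k=\gamma_k+\alpha\Delta_k/\pi_k,\qquad\alpha=\frac m{2(2+\tau)},$$

so that $V_k\le r_k\le CV_k$. The descent test and Lemma 4.1(i)–(ii) give

$$V_{k+1}\le V_k-\begin{cases}\frac m2\Delta_k&\text{at a serious step},\\[2pt] \frac{\alpha t_k}{2\Pi}\|z^k\|^2&\text{at a null step}.\end{cases} \tag{5}$$

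Thus $\Delta_k\le\Pi r_0/\alpha$. Together with Lemma 4.1(iii), this shows that at every iteration

$$V_{k+1}\le V_k-c\Delta_k^2. \tag{6}$$

We shall use an elementary fact. If $0\le V_{k+1}\le V_k-cV_k^{p+1}$ with $p>0$, then $V_k\le(pck)^{-1/p}$. Indeed, convexity gives $V_{k+1}^{-p}\ge V_k^{-p}+pc$ as long as the terms are positive.

*Proof of Theorem 3.1(i).* By (4) and the boundedness of $\Delta_k$, we have $V_k\le C\sqrt{\Delta_k}$. Then (6) gives $V_{k+1}\le V_k-cV_k^4$, and so $V_k\le Ck^{-1/3}$. Summing (6) over $\lceil k/2\rceil\le i\le k$ gives $k\min_{i\le k}\Delta_i^2\le Ck^{-1/3}$. All constants have the stated dependence.

Since $\gamma_k\to0$, an accumulation point $w^*$ of $\{w^k\}$ lies in $W^*$, and (3) forces $w^k\to w^*$. Since $\Delta_k\to0$, we have $y^k-x^k\to0$ and

$$F(y^k)+h^*=E_k-\gamma_k-\langle w^k,g^k\rangle\to0 .$$

An accumulation point of $\{x^k\}$ therefore lies in $X\cap\mathcal N$ and has cost $-h^*$. It is optimal by weak duality. □

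*Proof of Theorem 3.1(ii).* We first recall why (EB) implies, for some $\mu>0$,

$$\gamma_k\ge\mu d_k^2\quad\text{for all }k. \tag{7}$$

Take $\epsilon,\ell$ for $v=h(w^0)$, and suppose $d_k>0$. Ekeland's variational principle gives $w$ and $\xi\in\partial H(w)$ with

$$H(w)\le H(w^k),\qquad\|w-w^k\|\le d_k/2,\qquad\|\xi\|\le2\gamma_k/d_k.$$

If $2\gamma_k/d_k\ge\epsilon$, then $\gamma_k\ge\epsilon d_k^2/(2R)$. Otherwise (EB) gives $d_k/2\le2\ell\gamma_k/d_k$. This proves (7).

By (4) and (7), $\gamma_k\le\Delta_k+\gamma_k/2+\Delta_k/(\mu t_{\min})$. Consequently

$$\gamma_k\le V_k\le C\Delta_k. \tag{8}$$

Now (6) gives $V_{k+1}\le V_k-cV_k^2$, and so $V_k\le C/k$. □

By (5) and (8), whenever (7) holds there is $q_1\in(0,1)$ such that

$$V_{k+1}\le q_1V_k\quad\text{at every serious step}. \tag{9}$$

We also note that

$$\|x^{k+1}-x^k\|+\|w^{k+1}-w^k\|\le(1+t_{\max})\|y^k-x^k\|\le C\sqrt{V_k}. \tag{10}$$

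So a bound $V_k\le Ce^{-c\sqrt k}$, or $V_k\le Ce^{-ck}$, makes $\{(x^k,w^k)\}$ converge at a rate of the same form. The limit is a primal-dual solution by Theorem 3.1(i). For items (iii) and (iv) it therefore suffices to estimate $V_k$.

### 4.2. Piecewise linear-quadratic programs

Null steps with fixed $w^k$ and $t_k$ minimize the augmented Lagrangian

$$\Psi_k(y)=F(y)+\langle w^k,y\rangle+\tfrac{t_k}2\|P_{\mathcal N^\perp}y\|^2 .$$

We need a growth constant for $\Psi_k$ that does not deteriorate as $w^k$ and $t_k$ move. It is supplied by the next lemma, proved in Appendix A.1.

**Lemma 4.2.** (Uniform quadratic growth) *Let $G$ be a convex PLQ function whose domain is a polytope, $P$ an orthogonal projector and $B$ a bounded set. There is $\nu>0$ such that, for all $w\in B$ and $t\in[t_{\min},t_{\max}]$, the function $\Psi(y)=G(y)+\langle w,Py\rangle+\frac t2\|Py\|^2$ satisfies*

$$\Psi(y)-\min\Psi\ge\nu\operatorname{dist}(y,\arg\min\Psi)^2\quad\text{for all }y.$$

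Let (1) be PLQ. Apply the lemma with $P=0$ and $G=H+i_Q$, where $Q$ is a box that contains $\{w^k\}$ and meets $W^*$. This gives (7), and hence (8) and (9).

Next, put $\Delta_k^*=h(w^k)+\min\Psi_k$. Evaluating $\Psi_k$ at a solution of (1), and using the definition of $h$, shows that

$$0\le\Delta_k^*\le\gamma_k. \tag{11}$$

Let $e_k=\Psi_k(y^k)-\min\Psi_k$, so that $\Delta_k-\Delta_k^*=e_k+\frac{t_k}2\|z^k\|^2$. By (2), $-t_kz^k\in\partial\Psi_k(y^k)$. Lemma 4.2, with $G=F$ and $P=P_{\mathcal N^\perp}$, then gives $e_k\le t_k\|z^k\|\sqrt{e_k/\nu}$. With $\Gamma=1+2t_{\max}/\nu$, we obtain

$$\tfrac{t_k}2\|z^k\|^2\le\Delta_k-\Delta_k^*\le\Gamma\,\tfrac{t_k}2\|z^k\|^2. \tag{12}$$

*Proof of Theorem 3.1(iii).* Suppose that iterations $j,\dots,k$ are null and use the same stepsize. Then $\Delta_i^*$ is constant for $j\le i\le k$. By Lemma 4.1(i) and (12), $\Delta_i-\Delta_i^*$ contracts by the factor $1-1/\Gamma$ from one of these indices to the next. Using (8), Lemma 4.1(iii) and (12),

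$$cV_k^2\le\tfrac{t_k}2\|z^k\|^2\le\Delta_k-\Delta_k^*\le C(1-1/\Gamma)^{k-j}.$$

Fix $\varepsilon\in(0,1/2)$, and recall that $V_k$ is nonincreasing. While $V_k>\varepsilon$, such a stretch has length at most $C\log(1/\varepsilon)$. By (T3), a run consists of at most $K+1$ stretches. By (9), at most $C\log(1/\varepsilon)$ serious steps occur while $V_k>\varepsilon$. Hence $V_k>\varepsilon$ implies $k\le C\log^2(1/\varepsilon)$, that is, $V_k\le Ce^{-c\sqrt k}$. □

### 4.3. Linear convergence

*Proof of Theorem 3.1(iv).* Suppose first that the costs are strongly convex and (EB) holds. By Lemma 4.1(iii) and (8), $\|z^k\|^2\ge cV_k$ at null steps. So (5) and (9) make $V_k$ contract at every iteration.

Now let (1) be piecewise linear. Near the solution set, $V_k$ can be of first order in the distance to it, whereas (5) guarantees only a second-order decrease at null steps. We therefore introduce another merit function.

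Since $h$ is polyhedral, Hoffman's lemma gives $\mu_1>0$ with $\gamma_k\ge\mu_1d_k$. Set $\beta=1+1/(\mu_1^2t_{\min})$ and

$$U_k=\Delta_k-\gamma_k+\beta\gamma_k^2,\qquad U_k'=U_k-\tfrac{t_k}2\|z^k\|^2=E_k-\gamma_k+\tfrac{t_k}2\|g^k\|^2+\beta\gamma_k^2 .$$

By Lemma 4.1(iv), $E_k-\gamma_k\ge-d_k\|g^k\|\ge-\frac{t_k}4\|g^k\|^2-d_k^2/t_k$. Therefore

$$U_k\ge U_k'\ge\gamma_k^2+\tfrac{t_k}4\|g^k\|^2. \tag{13}$$

At a serious step, Lemma 4.1(ii) and (13) give

$$U_{k+1}\le U_k'+\tfrac{t_k+t_{k+1}}2\|g^k\|^2\le(3+2\tau)U_k .$$

At a null step, (8) and Lemma 4.1(iii) give $\gamma_k\le C\|z^k\|$. By (11) and (12),

$$U_k\le\Delta_k-\Delta_k^*+\beta\gamma_k^2\le C\tfrac{t_k}2\|z^k\|^2 .$$

Hence $U_k'\le q_2U_k$ for a constant $q_2\in(0,1)$. Then Lemma 4.1(i) and (13) yield

$$U_{k+1}\le U_k'+\tfrac{t_{k+1}-t_k}2\|g^k\|^2\le(2\rho_k-1)U_k'\le\rho_k^2q_2U_k .$$

Suppose that $J$ of the first $k$ iterations are serious. The other iterations form at most $J+1$ runs, so (T2) gives

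$$U_k\le\Pi^2U_0L^Jq_2^k,\qquad L=\Pi^2(3+2\tau)/q_2 .$$

On the other hand, $U_k\le CV_k\le Cq_1^J$ by (9). Choose $\eta\in(0,1)$ with $L^\eta q_1^{1-\eta}\le1$. A weighted geometric mean of the two bounds eliminates $J$ and leaves $U_k\le Cq_2^{\eta k}$.

Finally, $\gamma_k\le\sqrt{U_k}$ and $\Delta_k\le U_k+\gamma_k$. So $V_k\le Ce^{-ck}$. □

## 5. Sharpness of the rates

### 5.1. Symmetric two-scenario programs

Let $G(a,b)$ be a finite convex function plus the indicator of a convex compact set. Consider two equiprobable scenarios, with first-stage variable $a$ and second-stage variable $b$. Their costs, constraints included, are $G(a,b)$ and $G(-a,b)$.

The subspace $\mathcal N^\perp$ consists of the vectors $((w,0),(-w,0))$, which we identify isometrically with $w$. Start from a primal point of the form $((0,x),(0,x))$. By symmetry, and uniqueness of the minimizer in step 1, this form is preserved. An iteration of BPH becomes

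$$\begin{gathered}(a,b)=\arg\min\big\{G(a,b)+w^\top a+\tfrac t2(|a|^2+|b-x|^2)\big\},\qquad x^+=b,\qquad u=w+ta,\\ \delta=h(w)+G(a,b)+w^\top a+t(|a|^2+|b-x|^2),\end{gathered}\tag{14}$$

where $h(w)=\max\{-G(a,b)-w^\top a\}$ and $|\cdot|$ is the Euclidean norm. In all our examples $G\ge0$, $W^*=\{0\}$ and $h^*=0$. For $t\ge1$, minimizing $w^\top a+|a|^2$ shows that

$$\delta\ge h(w)-|w|^2/4. \tag{15}$$

Two of the examples use a scalar block with zero cost and the constraint $b=Ma$, where $M=\sqrt{\theta/(1-\theta)}$ and $\theta\in(0,1)$. Write $x=Ma^-$, so that $a^-$ is the previous value of $a$. If no other constraint binds, stationarity in (14) gives

$$u=w+ta=\theta(w+ta^-),\qquad t(b-x)=-u/M. \tag{16}$$

### 5.2. A quadratic program with lengthening runs

*Proof of Theorem 3.2(iii).* Let $\lambda=m/8$ and $\kappa=2/m$, and take

$$G(a,b)=\frac{1-\lambda}{2\lambda}a_1^2\quad\text{on }\{|a_1|\le1,\ |a_2|\le1,\ b=a_1+a_2\}.$$

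Then $h(w)=\frac\lambda{2(1-\lambda)}w_1^2+|w_2|$ for $|w_1|\le1$. Put $z=b-x$. As long as the bounds on $a$ are inactive, (14) with $t=1$ gives

$$a=-\big(\lambda(w_1+z),\,w_2+z\big),\qquad z=-\frac{x+\lambda w_1+w_2}{2+\lambda},\qquad u=\big((1-\lambda)w_1-\lambda z,\,-z\big).$$

Substituting the updates, the next value of $z$ is

$$z^+=\frac{1+\lambda}{2+\lambda}\,z\ \text{ after a null step},\qquad z^+=\frac{\lambda^2w_1+w_2+(2+\lambda+\lambda^2)z}{2+\lambda}\ \text{ after a serious step}. \tag{17}$$

Let $\bar w=\lambda^2/(2\kappa)$, and start from $w^0=(\bar w,0)$ and $x^0=-(2+2\lambda)\bar w$, so that $z=\bar w$. We claim that initially, and right after each serious step,

$$0<w_1\le\bar w,\qquad|w_2|\le\kappa w_1^2,\qquad\lambda^2w_1/6\le z\le w_1. \tag{18}$$

Assume (18). Up to and including the next serious step we have $0<z\le w_1$. So the bounds on $a$ are inactive, and

$$(1-2\lambda)w_1\le u_1\le(1-\lambda)w_1 .$$

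At that serious step, the descent test and (15) give

$$z=|u_2|\le(1-m)h(w)+\tfrac m4|w|^2\le\big((1-m)\kappa+1\big)w_1^2=\kappa\big(1-\tfrac m2\big)w_1^2\le\kappa u_1^2. \tag{19}$$

The last inequality holds because $(1-2\lambda)^2\ge1-m/2$. Since $\kappa w_1\le\lambda^2/2$, formula (17) now yields

$$\lambda^2w_1/2\le(2+\lambda)z^+\le3\lambda^2w_1.$$

Thus $\lambda^2u_1/6\le z^+\le u_1$, and (18) holds again.

After $j$ serious steps, $(1-2\lambda)^j\bar w\le w_1\le(1-\lambda)^j\bar w$. Suppose that $N_j$ null steps precede the next serious one. A null step at most halves $z$, so (18) and (19) give $2^{-N_j}\lambda^2w_1/6\le\kappa w_1^2$. Hence

$$N_j\ge\log_2\frac{\bar w}{3w_1}\ge\lambda j-2 .$$

If $J$ of the first $k$ iterations are serious, it follows that $k\ge\lambda J(J-1)/2-J$. Thus $J\le C(1+\sqrt k)$, and $\gamma_k\ge c(1-2\lambda)^{2J}\ge ce^{-C\sqrt k}$. □

### 5.3. The error bound alone

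*Proof of Theorem 3.2(ii).* Choose $p>2$ with $p/(p-2)\le1+\eta$, and let $G(a,b)=a^2/2+|b|^p/p$ on $[-1,1]^2$. Then $h(w)=w^2/2$ for $|w|\le1$, and $h(w)=|w|-1/2$ otherwise. So (EB) holds.

Start from $w^0=x^0=1$. In (14) we get $u=w/2$ and $x^{k+1}+(x^{k+1})^{p-1}=x^k$. Thus $x^k$ is positive and decreasing. By the mean value theorem, $(x^{k+1})^{2-p}-(x^k)^{2-p}\le p-2$, and hence

$$x^k\ge(1+(p-2)k)^{-1/(p-2)} .$$

At a serious step, $3\gamma_{k+1}=\gamma_k-\gamma_{k+1}\ge m\delta_k\ge m(x^{k+1})^p/p$. At a null step, $\gamma_k$ is unchanged while $x^k$ decreases. By induction, $\gamma_k\ge\frac m{3p}(x^k)^p$ for all $k$, which proves the claim. □

### 5.4. Stalling with bounded stepsizes

*Proof of Theorem 3.2(iv).* Let $G$ be the indicator of $\{|a|\le1,\ b=Ma\}$, with $\theta=1-m/8$. Then $h(w)=|w|$. Start from $w=1$ and $x=0$. Use $t=1$ when $a^->-m/4$, and $t=12/m$ otherwise.

We show by induction that $a\in[-m/2,0]$ and that $w$ stays equal to $1$. By (16), $a=\theta a^--(1-\theta)/t$.

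- If $t=1$, then $-3m/8\le a\le0$, and $u=1+a\ge1-3m/8$.
- If $t=12/m$, then $a$ is a convex combination of $a^-$ and $-m/12$, and $u\le-2\theta<-1$.

By (15), $\delta\ge3/4$. A serious step would therefore require $|u|\le1-3m/4$, which fails in both cases. □

The proof of Theorem 3.2(i) is given in Appendix A.2.

## 6. Final remarks

The linear rate of the serious subsequence is compatible with very different total costs. Under (EB) and our stepsize conditions, accuracy $\varepsilon$ always takes $O(\log(1/\varepsilon))$ serious steps, by (9). The total number of iterations has the same order for linear programs. It can have order $\log^2(1/\varepsilon)$ for quadratic programs, and order nearly $1/\varepsilon$ in general.

Section 5.2 shows where the loss occurs for quadratic programs. The dual function has a kink in one direction and is smooth in another. Passing the descent test then requires the inner error to be of the order of the square of the outer error. This cost is due to the test, since PH with a fixed parameter converges linearly on linear-quadratic programs with unique primal and dual solutions [12].

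Our results concern the convex program (1), not the abstract weakly convex scheme of [1, Section 3]. We do not prove convergence of the whole primal sequence in cases (i) and (ii) of Theorem 3.1. The constants in its PLQ and piecewise linear cases involve Hoffman constants, and we do not estimate them in terms of the problem size.

## A. Technical results

### A.1. Proof of Lemma 4.2

*One piece.* This step is the Hoffman-based argument of [14, 3], with attention to uniformity in $(w,t)$. Suppose that $G$ is quadratic on a polytope $Z=\operatorname{dom}G$. Composing the quadratic with the projection onto the affine hull of $Z$, we may write it on $Z$ as $\frac12\|Ay\|^2+\langle l,y\rangle$ plus a constant.

Let $\bar y$ minimize $\Psi$, let $y\in Z$, and put $v=y-\bar y$ and $e=\Psi(y)-\Psi(\bar y)$. Then

$$e=e'+\tfrac12\|Av\|^2+\tfrac t2\|Pv\|^2,\qquad e'=\langle l,v\rangle+\langle A\bar y,Av\rangle+\langle w+tP\bar y,Pv\rangle .$$

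Optimality of $\bar y$ gives $e'\ge0$. The quantities $e$, $\bar y$, $w$, $t$ and $1/t$ are uniformly bounded, so

$$\|Av\|+\|Pv\|+|\langle l,v\rangle|\le C\sqrt e .$$

Every $y'\in Z$ with $Ay'=A\bar y$, $Py'=P\bar y$ and $\langle l,y'\rangle=\langle l,\bar y\rangle$ minimizes $\Psi$. Only the right-hand side of this system depends on $(w,t)$. Hoffman's lemma therefore gives $\operatorname{dist}(y,\arg\min\Psi)\le C\sqrt e$, uniformly in $(w,t)$.

*Several pieces.* Let $Z_1,\dots,Z_I$ be the pieces, and let $\nu_0$ be the least of their constants. Start from $y_0\in\operatorname{dom}G$. If $y_j$ does not minimize $\Psi$, then by convexity it is not a local minimizer. So some piece containing $y_j$ has a minimum value below $\Psi(y_j)$. Let $y_{j+1}$ be the minimizer on that piece nearest to $y_j$. Then

$$\nu_0\|y_{j+1}-y_j\|^2\le\Psi(y_j)-\Psi(y_{j+1}).$$

The values decrease strictly, so no piece is used twice, and a global minimizer is reached in at most $I$ moves. The Cauchy–Schwarz inequality gives the lemma with $\nu=\nu_0/I$. □

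### A.2. Proof of Theorem 3.2(i)

One multiplier will drift toward its optimal value in about $\sqrt N$ serious steps. Two others will follow a periodic orbit that spends $N-1$ null steps for every three serious ones. Throughout, $N$ is a sufficiently large integer.

*Step 1: a periodic orbit.* For a scalar $\theta$, put

$$\omega^0=4\theta^2-\theta,\qquad\omega^1=2\theta^2-1,\qquad\omega^2=\theta^2-2\theta,\qquad\zeta=2\omega^0+\omega^2=9\theta^2-4\theta .$$

The polynomial $\theta^N\zeta-\omega^1$ is positive at $2^{-1/2}$ and at $1$, and negative at $0.9$. So it has zeros $2^{-1/2}<\theta_2<0.9<\theta_1<1$.

Let $N\to\infty$. Since $\theta_2^N\to0$, we get $\theta_2\to2^{-1/2}$. Since $\theta_1^N=\omega^1/\zeta\ge0.62/5$, we get $\theta_1\to1$. Hence $\theta_1^N\to1/5$ and $N(1-\theta_1)\to\ln5$.

From now on $\omega^0,\omega^1,\omega^2,\zeta$ denote the vectors in $\mathbb R^2$ obtained by evaluating at $\theta_1$ and $\theta_2$. Their entries lie in $[-5,5]$. With $\Theta=\operatorname{diag}(\theta_1,\theta_2)$, direct substitution gives

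$$\Theta^N(2\omega^0+\omega^2)=\omega^1,\qquad\Theta(2\omega^1-\omega^0)=\omega^2,\qquad\Theta(2\omega^2-\omega^1)=-\omega^0. \tag{20}$$

*Step 2: a function that selects the orbit.* Let $\phi(v)=v_1-2v_2$ and

$$T_0(v,\omega)=|\phi(v)|-(1-m)|\phi(\omega)|.$$

As $N\to\infty$,

$$\phi(\omega^0)\to\sqrt2-1,\quad\phi(\omega^1)\to1,\quad\phi(\omega^2)\to2\sqrt2-2,\quad\phi(\zeta)\to4\sqrt2-4>1 .$$

So $T_0(\omega^1,\omega^0)\to1-(1-m)(\sqrt2-1)$. This limit exceeds the limit of $T_0(\omega^2,\omega^1)$ by at least $3-2\sqrt2$, and that of $T_0(-\omega^0,\omega^2)$ by at least $2-\sqrt2$. Hence

$$0.55\le T_0(\omega^1,\omega^0)\le1.05,\qquad\max\{T_0(\omega^2,\omega^1),\,T_0(-\omega^0,\omega^2)\}\le T_0(\omega^1,\omega^0)-0.1. \tag{21}$$

For $1\le i<N$, put $\chi_i=\theta_1^i-\theta_1^N$ and $\chi_i'=\theta_2^i-\theta_2^N$. The ratio $\chi_i'/\chi_i$ is a weighted mean of the numbers

$$\frac{(1-\theta_2)\theta_2^j}{(1-\theta_1)\theta_1^j},\qquad i\le j<N,$$

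with weights $(1-\theta_1)\theta_1^j$. These numbers decrease in $j$, so the ratio is largest at $i=1$, where it tends to $5/(4\sqrt2)<1$. Thus $0<\chi_i'\le\chi_i$. Since $\Theta^i\zeta-\omega^1=(\zeta_1\chi_i,\zeta_2\chi_i')$ and $\phi(\omega^1)>0$, we obtain

$$T_0(\Theta^i\zeta,\omega^0)-T_0(\omega^1,\omega^0)\ge\phi(\zeta)\chi_i\ge\chi_i,\qquad\|\Theta^i\zeta-\omega^1\|_1\le10\chi_i. \tag{22}$$

*Step 3: the linear program.* Put $\epsilon=N^{-1/2}$ and $M_j=\sqrt{\theta_j/(1-\theta_j)}\ge1$. Then $\epsilon M_j$ is bounded. For $\Lambda\ge10$, let $B\subset\mathbb R^2$ be the polygon with support function

$$\psi(v)=\Lambda^2|\phi(v)|+\Lambda\|v\|_1 .$$

It is symmetric and contains $[-10,10]^2$. For $\sigma>0$, let $G$ be the indicator of

$$\{(a_0,a_1,a_2,b_1,b_2):\ |a_0|\le\sigma\epsilon,\ \ (a_1,a_2)\in\epsilon B,\ \ b_1=M_1a_1,\ \ b_2=M_2a_2\}.$$

Write the multiplier as $w=(w_0,\epsilon\omega)$ and the trial point as $u=(u_0,\epsilon v)$. Then $h(w)=\sigma\epsilon|w_0|+\epsilon^2\psi(\omega)$.

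While $w_0\ge\sigma\epsilon$, iteration (14) with $t=1$ gives $a_0=-\sigma\epsilon$. While the formula (16) produces $v$ and $\omega$ in $[-5,5]^2$, the point $(a_1,a_2)=\epsilon(v-\omega)$ lies in $\epsilon B$, so (16) is valid in both coordinates. Under these conditions,

$$\delta=\epsilon^2\big(\sigma^2+\psi(\omega)+Q(v,\omega)\big),\qquad Q(v,\omega)=v^\top(v-\omega)+v_1^2/M_1^2+v_2^2/M_2^2 .$$

The descent test becomes

$$T(v,\omega):=\psi(v)-(1-m)\psi(\omega)+mQ(v,\omega)\le(1-m)\sigma^2. \tag{23}$$

On $[-5,5]^4$, the function $T-\Lambda^2T_0$ is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz in $v$, with an absolute constant $C$. Fix $\Lambda$ to be a large absolute constant, and define $\sigma$ by

$$(1-m)\sigma^2=T(\omega^1,\omega^0).$$

By (21), $\Lambda^2/2\le(1-m)\sigma^2\le2\Lambda^2$. Also by (21), the test (23) holds at $(\omega^1,\omega^0)$, $(\omega^2,\omega^1)$ and $(-\omega^0,\omega^2)$. By (22), it fails at $(\Theta^i\zeta,\omega^0)$ for $1\le i<N$.

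*Step 4: the iterates.* Start from $w^0=(1,\epsilon\omega^0)$ and $x^0_j=\epsilon M_j(\omega^0_j+\omega^2_j)$. Then $D,d_0,r_0$ are bounded independently of $N$.

By (16), the first trial point is $v=\Theta\zeta$, and each null step multiplies $v$ by $\Theta$. After a serious step from $\omega^-$ to $\omega$, the next trial point is $\Theta(2\omega-\omega^-)$. By (20) and Step 3, the algorithm makes $N-1$ null steps, followed by three serious steps to $\omega^1$, $\omega^2$ and $-\omega^0$.

At this point $\omega$ and $x$ are the negatives of their initial values. Since $T(-v,-\omega)=T(v,\omega)$, the pattern repeats. Each block of $N+2$ iterations lowers $w_0$ by $3\sigma\epsilon$. Hence $w_0\ge1/2\ge\sigma\epsilon$ for all indices

$$i\le(N+2)\lfloor1/(6\sigma\epsilon)\rfloor,$$

and this upper limit is at least $c_0N^{3/2}$ for some $c_0>0$. For these indices,

$$\gamma_i\ge\sigma\epsilon/2\ge cN^{-1/2},\qquad\delta_i\ge a_0^2=\sigma^2\epsilon^2\ge c/N .$$

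Given $k\ge1$, take the least admissible $N$ with $c_0N^{3/2}\ge k$. Then $N\le Ck^{2/3}$, and the two estimates are those of Theorem 3.2(i). □
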